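\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\var}[1]{\mathrm{var}(#1)}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{Oid-containment of single-function object-creating
conjunctive queries:\\ undecidability begins at arities two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A single-function object-creating conjunctive query, or sifo CQ,
creates object identifiers (oids) by means of one Skolem term in its
head.  Bonifati, Nutt, Torlone and Van den Bussche proved that
equivalence of such queries up to a renaming of oids is NP-complete,
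and they raised the question of containment.

We determine for which bounds on the arities of the Skolem functions
their result extends.  Call $Q$ oid-contained in $Q'$ if, on every
instance, some injective renaming of oids takes the result of $Q$ into
that of $Q'$.  Let the function of $Q$ have arity at most $k$, and that
of $Q'$ arity at most $k'$.  We show that oid-containment is NP-complete
if $k\le1$ or $k'\le2$, and undecidable for all other $k$ and $k'$.  In
particular, it is undecidable whether a conjunctive query with two
output variables always has at most as many answers as one with three.
The reduction is from linear information inequalities, which were
recently shown to be undecidable together with bag containment.  Those
results compare queries that count the assignments to an unbounded
number of variables.  Ours count two and three variables, and neither
number can be lowered.
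\end{abstract}

\section{Introduction}

Equivalence and containment are the two basic comparisons between
database queries.  For conjunctive queries (CQs) under set semantics
they go together: both are decided by homomorphisms, and both are
NP-complete \cite{cm}.  This paper is about the point at which they part
once queries may create objects.

In the approach of the language ILOG \cite{ilog}, a new object
identifier (oid) is a Skolem term.  The simplest queries of this kind
are the \emph{sifo CQs} of Bonifati, Nutt, Torlone and Van den Bussche
\cite{bntv}, which consist of one rule with one function term in its
head.  Here are two of them:
\begin{align*}
Q &= T(f(x,y)) \gets \mathit{Knows}(x,y),\mathit{Knows}(y,x)\\
Q' &= T(g(u,v)) \gets \mathit{Knows}(u,w),\mathit{Knows}(w,v).
\end{align*}
The first creates an oid for each ordered pair of mutual acquaintances.
The second creates one for each pair joined by a walk of length two.

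Two queries are \emph{oid-equivalent} if their results always agree up
to a renaming of oids.  Bonifati et al.\ characterized oid-equivalence
of sifo CQs by homomorphisms and concluded that it is NP-complete,
whatever the arities of the functions.  In their closing discussion they
proposed to study oid-\emph{containment}, and they expected that this
would require progress on containment under bag semantics.  We say that
$Q$ is oid-contained in $Q'$ if the result of $Q$ is always, up to a
renaming of oids, a subset of the result of $Q'$.

The two queries above show that something new happens here.  If $a$ and
$b$ know only each other, then $Q$ creates oids for $(a,b)$ and $(b,a)$,
while $Q'$ creates them for $(a,a)$ and $(b,b)$.  So no homomorphism
matches up the arguments of $f$ and $g$.  We will see that $Q$ is
nevertheless oid-contained in $Q'$, by the Cauchy--Schwarz inequality.

Bag containment of CQs, a problem posed by Chaudhuri and Vardi
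\cite{cv}, has very recently been proved undecidable by Chen \cite{chen}
and by Konstantinidis, Li and Mogavero \cite{klm}.  It follows at once
that oid-containment is undecidable when arities are unbounded: make
every variable of the body an argument of the function.  This says
nothing about functions with few arguments.  Under bag-set semantics
every variable is counted, and over a fixed schema there are only
finitely many queries with a given number of variables.  A sifo CQ, in
contrast, can have an arbitrarily large body while its oids depend on
only two or three variables.

Our contributions are the following.
\begin{enumerate}
\item
Oid-containment is undecidable already when the contained query has a
binary function and the containing query a ternary one
(Theorem~\ref{thm:undec}).  This holds for acyclic bodies.  It also
holds over a single binary relation, and for two queries with the same
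body (Corollary~\ref{cor:restr}).
\item
These arities are optimal.  If the function of the contained query has
arity at most one, or that of the containing query has arity at most
two, we characterize oid-containment by homomorphisms and show that it
is NP-complete (Corollary~\ref{cor:np}).
\item
The test for oid-equivalence in \cite{bntv} rests on counting the oids
that accompany each tuple of constants.  Oid-containment remains
undecidable on pairs of queries for which the corresponding inequality
between these counts is known to hold (Corollary~\ref{cor:restr}).
\end{enumerate}
The negative results use one theorem from \cite{chen,klm}, the
undecidability of linear information inequalities, which we state as
Theorem~\ref{thm:iip}.  Apart from that theorem and textbook facts, the
proofs are self-contained.

Section~\ref{sec:appl} describes two settings in which the problem
occurs, and Section~\ref{sec:prelim} fixes the definitions.
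Section~\ref{sec:small} treats the decidable cases and
Section~\ref{sec:undec} the undecidable ones.  Earlier work and the
remaining questions are discussed in Section~\ref{sec:disc}.

\section{Applications of oid-containment}
\label{sec:appl}

The designer of a schema mapping has to choose the arguments of each
Skolem function.  The generator iBench \cite{ibench}, for instance, can
use all variables of a rule, a key, or a random selection; see
\cite[Section~2]{bntv}.  Two such choices give two sifo CQs with a
common body, and one would like to know whether the first choice ever
creates more objects than the second.  By Corollary~\ref{cor:restr}, no
algorithm answers this for a choice of two variables against a choice of
three.

Oid-containment also includes a problem that does not mention objects.
If the head of a sifo CQ consists of the function term alone, then only
the number of oids matters.  This is the number of rows returned by a
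\texttt{SELECT DISTINCT} query whose output columns are the arguments of
the function.  Our results thus determine for which bounds on the
numbers of output columns one can decide that a CQ never returns more
rows than another.  Equivalently, they determine for which bounds on the
numbers of multiset variables containment of Boolean CQs is decidable
under Cohen's combined semantics \cite{cohen}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$.  Unions of sets of variables are
often written by juxtaposition, and a variable is then identified with
its singleton.

\subsection{Sifo CQs}

An \emph{instance} is a finite set of facts $R(c_1,\dots,c_n)$ over an
infinite domain of constants.  A \emph{body} $B$ is a finite set of
atoms $R(v_1,\dots,v_n)$ whose arguments are variables; queries contain
no constants.  The set of variables of $B$ is $\var B$.  A
\emph{matching} $\alpha:B\to I$ maps $\var B$ to constants so that
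$\alpha(B)\subseteq I$.  A \emph{homomorphism} between two bodies is
defined in the same way.  A body is \emph{acyclic} if its atoms can be
arranged in a tree in which the atoms containing any given variable are
connected.  It is \emph{self-join-free} if no relation name occurs in it
twice.

A sifo CQ is a rule $Q=T(\bar x,f(\bar z))\gets B$, where $\bar x$ and
$\bar z$ are possibly empty tuples of variables of $B$, the
\emph{distinguished} and the \emph{creation} variables.  Its result on
$I$ is
\[
Q(I)=\{T(\alpha(\bar x),f(\alpha(\bar z)))\mid \alpha:B\to I\},
\]
and the terms $f(\alpha(\bar z))$ are the \emph{oids} of this result.

A \emph{relation} over a finite set $U$ of variables is a finite set $r$
of tuples, that is, of mappings from $U$ to constants.  For
$K\subseteq U$, the restriction of a tuple $t$ to $K$ is $t[K]$, and
$\pi_K(r)=\{t[K]\mid t\in r\}$.

\subsection{Oid-containment}

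Consider two sifo CQs with the same head predicate:
\[
Q=T(\bar x,f(\bar z))\gets B,\qquad Q'=T(\bar x',g(\bar z'))\gets B'.
\]

\begin{definition}\label{def:cont}
$Q$ is \emph{oid-contained} in $Q'$, written $Q\sqsubseteq Q'$, if for
every instance $I$ there is an injection $\rho$ from the oids of $Q(I)$
to the oids of $Q'(I)$ such that $T(\bar a,o)\in Q(I)$ implies
$T(\bar a,\rho(o))\in Q'(I)$.
\end{definition}

As results are finite, oid-containment in both directions is the same as
oid-equivalence.

It is convenient to drop the function symbols.  An \emph{object} of $Q$
on $I$ is a tuple $\alpha(\bar z)$ with $\alpha:B\to I$.  An object
$\bar d$ of $Q'$ \emph{covers} an object $\bar c$ of $Q$ if for every
$\alpha:B\to I$ with $\alpha(\bar z)=\bar c$ there is a $\gamma:B'\to I$
with $\gamma(\bar z')=\bar d$ and $\gamma(\bar x')=\alpha(\bar x)$.
Thus $Q\sqsubseteq Q'$ says that the objects of $Q$ can always be
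covered by pairwise different objects of $Q'$.  If $\bar x$ and
$\bar x'$ are empty, it says that $|Q(I)|\le|Q'(I)|$ for all $I$.

\subsection{Information inequalities}

All random variables take finitely many values, and logarithms are to
base~2.  We write $\Ent$ for entropy and $\Inf$ for mutual information,
and use their standard properties \cite{ct}.  A joint distribution of a
finite set $V$ of variables has the \emph{entropy function}
$\ent(S)=\Ent(S)$, for $S\subseteq V$.  A \emph{mixture} is a convex
combination of entropy functions.  Mixtures are nonnegative and
subadditive.  If $z$ is a further random variable, then
$S\mapsto\Ent(S\mid z)$ is a mixture.  For any mixture $\ent$ we put
\[
\ent(S\mid C)=\ent(SC)-\ent(C),\qquad
\ent(F;G)=\ent(F)+\ent(G)-\ent(FG).
\]

A distribution is \emph{linear} if its variables are linear images of
one uniformly random vector over the two-element field.  Its entropy
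function is then integer-valued.  Its support, viewed as a relation
$r_0$ over $V$, is a vector space on which all projections are linear
maps.  Hence $|\pi_S(r_0)|=2^{\ent(S)}$, and every tuple of $\pi_C(r_0)$
has exactly $2^{\ent(S\mid C)}$ extensions in $\pi_{SC}(r_0)$.  Taking
$N$ independent copies of a linear distribution gives a linear
distribution with entropy function $N\ent$.

A \emph{form} over $V$ is an expression
$\Phi(\ent)=\sum_{\emptyset\ne S\subseteq V}c_S\,\ent(S)$ with integer
coefficients.  Fix a universal Turing machine $\mathcal M$.

\begin{theorem}[{\cite[Theorem~1.2]{klm}; \cite[Sections~2--4]{chen}}]
\label{thm:iip}
From an input to $\mathcal M$ one can compute a form $\Phi$ with the
following properties.  If $\mathcal M$ does not halt, then
$\Phi(\ent)\ge0$ for every entropy function $\ent$.  If $\mathcal M$
halts, then $\Phi(\ent)\le-1$ for the entropy function $\ent$ of some
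linear distribution.
\end{theorem}

In the first case $\Phi$ is also nonnegative on all mixtures, by
linearity.

\section{Characterization of oid-containment for small arities}
\label{sec:small}

Let $Q$ and $Q'$ be as in Definition~\ref{def:cont}, and let $Z$ and
$Z'$ be their sets of creation variables.  Deleting repetitions from
$\bar z$ or $\bar z'$ merely renames oids, so we assume that there are
none.  The following observation is the counting argument of
\cite[Section~4.3]{bntv}.

\begin{lemma}\label{lem:more}
If $|Z|>|Z'|$, then $Q\not\sqsubseteq Q'$.
\end{lemma}
\begin{proof}
For each mapping $d:Z\to[n]$, replace every $z\in Z$ in $B$ by the
constant $(z,d(z))$, and regard the other variables as constants.  The
union of these instances has $O(n)$ constants.  On it, $Q$ has at least
$n^{|Z|}$ objects and $Q'$ has $O(n^{|Z'|})$.
\end{proof}

For $Y\subseteq\var B$, let $B[Y]$ consist of two copies of $B$ that
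share exactly the variables in $Y$.  Formally, $B[Y]=B\cup B^+$, where
$B^+$ arises from $B$ by replacing each variable $v$ by $v^+$.  Here
$v^+=v$ if $v\in Y$, and $v^+$ is a fresh variable otherwise.  Two
matchings of $B$ that agree on $Y$ combine into a matching of $B[Y]$.

\subsection{At most one creation variable}

\begin{theorem}\label{thm:unary}
Let $|Z|\le1$.  Then $Q\sqsubseteq Q'$ if and only if there is a
homomorphism $h:B'\to B[Z]$ with $h(\bar x')=\bar x^+$ and
$Z\subseteq h(Z')\subseteq\var B$.
\end{theorem}

\paragraph{Proof of sufficiency.}
Let $I$ be an instance.  For each object $\bar c$ of $Q$ choose a
matching $\beta:B\to I$ with $\beta(\bar z)=\bar c$, and put
$\rho(\bar c)=\beta(h(\bar z'))$.  Since $Z\subseteq h(Z')$, the tuple
$\bar c$ can be read off from fixed positions of $\rho(\bar c)$.  So
$\rho$ is injective.  Now let $\alpha:B\to I$ satisfy
$\alpha(\bar z)=\bar c$.  Match $B[Z]$ by using $\beta$ on $B$ and
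$\alpha$ on $B^+$, and compose with $h$.  This matching of $B'$ sends
$\bar z'$ to $\rho(\bar c)$ and $\bar x'$ to $\alpha(\bar x)$.  Hence
$\rho(\bar c)$ is an object of $Q'$ that covers $\bar c$.

\paragraph{Proof of necessity.}
First let $Z=\{z\}$.  For $i\in[n]$ and $l\in\{0,\dots,|Z'|\}$, define
$\alpha_{i,l}(z)=(z,i)$ and $\alpha_{i,l}(v)=(v,l)$ for $v\ne z$.  We
say that such a constant $(v,l)$ has color $l$; the copies of $z$ have
no color.  Let $I$ be the union of all $\alpha_{i,l}(B)$.

The $n$ objects $(z,i)$ are covered by $n$ different objects of $Q'$,
and the number of colored constants does not depend on $n$.  So, for
large $n$, some $(z,i)$ is covered by an object $\bar d$ that contains a
copy of $z$.  There are more colors than entries of $\bar d$, so some
color $l$ is absent from $\bar d$.  By the definition of covering, there
is a $\gamma:B'\to I$ with $\gamma(\bar z')=\bar d$ and
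$\gamma(\bar x')=\alpha_{i,l}(\bar x)$.  Let $s$ send every copy of $z$
to $z$, every constant $(v,l)$ of color $l$ to $v^+$, and every constant
$(v,l')$ of another color to $v$.  Then $s(I)\subseteq B[Z]$, and
$h=s\circ\gamma$ has the required properties.

If $Z$ is empty, use the same construction without the copies of $z$,
and let $\bar d$ be any object that covers the only object of $Q$.
\qed

\subsection{Two creation variables on each side}

Here we need an elementary inequality.  Its proof is the averaging
argument familiar from the friendship paradox \cite{feld}.

\begin{lemma}\label{lem:cs}
For a finite set $S$ of pairs, let
\begin{align*}
S_1&=\{(a,a')\mid (a,b),(a',b)\in S\text{ for some }b\},\\
S_2&=\{(b,b')\mid (a,b),(a,b')\in S\text{ for some }a\}.
\end{align*}
Then $|S|\le\max(|S_1|,|S_2|)$.
\end{lemma}
\begin{proof}
Let $d(a)$ be the number of pairs in $S$ with first entry $a$, and
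$e(b)$ the number with second entry $b$.  For each $(a,b)\in S$, at
least $e(b)$ pairs of $S_1$ begin with $a$.  Average this bound over the
$d(a)$ choices of $b$ and sum over $a$.  Together with the symmetric
argument, this gives
\[
|S_1|\ge\sum_{(a,b)\in S}\frac{e(b)}{d(a)},\qquad
|S_2|\ge\sum_{(a,b)\in S}\frac{d(a)}{e(b)}.
\]
By the Cauchy--Schwarz inequality, $|S_1|\,|S_2|\ge|S|^2$.
\end{proof}

\begin{theorem}\label{thm:binary}
Let $\bar z=(z_1,z_2)$ and $|Z'|=2$.  Then $Q\sqsubseteq Q'$ if and only
if at least one of the following conditions holds.
\begin{enumerate}
\item
There is a homomorphism $h:B'\to B$ with $h(\bar x')=\bar x$ and
$h(Z')=Z$.
\item
There are homomorphisms $h_1:B'\to B[\{z_2\}]$ and
$h_2:B'\to B[\{z_1\}]$ such that $h_i(\bar x')=\bar x$ and
$h_i(Z')=\{z_i,z_i^+\}$ for $i=1,2$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of sufficiency.}
Under the first condition, either every object $(a,b)$ of $Q$ is covered
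by $(a,b)$, or every object $(a,b)$ is covered by $(b,a)$.

Assume the second condition.  Fix an instance and a set $S$ of objects
of $Q$.  Let $(a,a')\in S_1$, say $(a,b),(a',b)\in S$, and choose a
matching $\beta$ of $B$ with $\beta(\bar z)=(a',b)$.  For any matching
$\alpha$ of $B$ with $\alpha(\bar z)=(a,b)$, we can match $B[\{z_2\}]$
by using $\alpha$ on $B$ and $\beta$ on $B^+$.  Composing with $h_1$
shows that $(a,b)$ is covered by $(a,a')$ if
$h_1(\bar z')=(z_1,z_1^+)$, and by $(a',a)$ otherwise.  In either case,
at least $|S_1|$ objects of $Q'$ cover some member of $S$.  Using $h_2$,
the same holds for $|S_2|$, and hence for $|S|$ by Lemma~\ref{lem:cs}.
As $S$ was arbitrary, Hall's marriage theorem provides the injection.

\paragraph{Proof of necessity.}
Suppose that both conditions fail.  By symmetry we may assume that there
is no $h_1$.  For $l\in[5]$, $i\in[n]$ and $j\in[2n]$, let
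$\alpha_{l,i,j}$ be given by
\[
z_1\mapsto(z_1,l,i),\qquad z_2\mapsto(z_2,j),\qquad
v\mapsto(v,l)\quad(v\notin Z).
\]
The constants $(z_1,l,i)$ and $(v,l)$ have color $l$, and the copies of
$z_2$ have no color.  Let $I$ be the union of all $\alpha_{l,i,j}(B)$.
We count the objects $\bar d$ of $Q'$ that cover one of the $10n^2$
objects $\alpha_{l,i,j}(\bar z)$.  For such a $\bar d$ there is a
$\gamma:B'\to I$ with $\gamma(\bar z')=\bar d$ and
$\gamma(\bar x')=\alpha_{l,i,j}(\bar x)$.

The entries of $\bar d$ cannot be a copy of $z_1$ and a copy of $z_2$,
since erasing all indices would turn $\gamma$ into a homomorphism as in
the first condition.  Nor can they be two copies of $z_1$ of different
colors.  For then one of the two colors, say $l'$, differs from $l$.
Send the copies of each variable $v$ to $v^+$ if they have color $l'$,
and to $v$ otherwise.  This maps $I$ into $B[\{z_2\}]$ and turns
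$\gamma$ into an $h_1$.

So $\bar d$ consists of two copies of $z_1$ of the same color, or
consists of two copies of $z_2$, or contains one of the at most
$5|\var B|$ other constants.  This leaves $5n^2+4n^2+O(n)$
possibilities, which is less than $10n^2$ for large $n$.  Hence
$Q\not\sqsubseteq Q'$.
\qed

\begin{example}
The queries of the Introduction satisfy the second condition: let $h_1$
map $(u,w,v)$ to $(x,y,x^+)$, and let $h_2$ map it to $(y,x,y^+)$.  They
do not satisfy the first.
\end{example}

\subsection{Computational complexity}

\begin{corollary}\label{cor:np}
Let $k\le1$ or $k'\le2$.  Deciding $Q\sqsubseteq Q'$ is NP-complete for
sifo CQs $Q$ and $Q'$ whose functions have arity at most $k$ and $k'$,
respectively.
\end{corollary}
\begin{proof}
If $|Z|>|Z'|$, we reject by Lemma~\ref{lem:more}.  Otherwise $|Z|\le1$
or $|Z|=|Z'|=2$, and we guess the homomorphisms of
Theorem~\ref{thm:unary} or Theorem~\ref{thm:binary}.  With two nullary
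functions the problem is containment of ordinary CQs, which is NP-hard
\cite{cm}.
\end{proof}

\section{Undecidability for arities two and three}
\label{sec:undec}

This section proves our main result.

\begin{theorem}\label{thm:undec}
From an input to $\mathcal M$ one can compute sifo CQs
\[
Q=T(f(z_1,z_2))\gets B,\qquad Q'=T(g(o,o',o''))\gets B',
\]
where $B$ and $B'$ are acyclic and $B'$ is self-join-free, such that:
\begin{enumerate}
\item
if $\mathcal M$ does not halt, then $|Q(I)|\le|Q'(I)|$ for every
instance $I$;
\item
if $\mathcal M$ halts, then for every $c>0$ there is an instance $I$
with $|Q(I)|>c\,|Q'(I)|$.
\end{enumerate}
In particular, $Q\sqsubseteq Q'$ if and only if $\mathcal M$ does not
halt.
\end{theorem}

The form in Theorem~\ref{thm:iip} is a long sum, and with three counted
variables we cannot give each summand variables of its own.  We
therefore first replace the condition $\Phi<0$ by a system of very short
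inequalities.  Next we express each short inequality by comparing a
number of triples with a number of pairs.  Finally we produce all these
sets of triples by one conjunctive query.

\subsection{From forms to threshold systems}

\begin{definition}
A \emph{threshold system} over a finite set $V$ of variables is a finite
nonempty set of constraints of the two kinds
\begin{align*}
\ent(a)&<\tau &&\text{(a \emph{cap}),}\\
\tau+\ent(a\mid C)&<\ent(F;G) &&\text{(a \emph{link}),}
\end{align*}
where $a\in V$ is a single variable and $C,F,G\subseteq V$.  A
\emph{solution} consists of a mixture $\ent$ and one real number $\tau$
that satisfy all constraints.  It is \emph{linear} if $\ent$ is the
entropy function of a linear distribution and $\tau$ is a natural
number.
\end{definition}

Taking $C=\emptyset$ and $F=G$, we see that $\tau+\ent(a)<\ent(F)$ is a
link.

\begin{lemma}\label{lem:threshold}
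From a form $\Phi$ over $V_0$ one can compute a threshold system
$\Sigma$ over some $V\supseteq V_0$ such that:
\begin{enumerate}
\item
every solution $(\ent,\tau)$ of $\Sigma$ satisfies $\Phi(\ent)<0$;
\item
if $\Phi\le-1$ on some linear distribution, then $\Sigma$ has a linear
solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace coefficients by repetitions, and expand the positive terms by
the chain rule.  This brings $\Phi$ into the shape
\[
\Phi(\ent)=\sum_{j=1}^p\ent(a_j\mid C_j)-\sum_{l=1}^q\ent(D_l),
\]
with single variables $a_j$ and nonempty sets $D_l$.  By adding and
subtracting a term we may assume $p,q\ge1$.  Introduce the new variables
\[
Y=\{y_j,y'_j,y''_j\mid j\in[p]\},\qquad W=\{w_1,\dots,w_q\},\qquad
u_0,\dots,u_{3p-1}.
\]
The system $\Sigma$ is
\begin{align}
\ent(y)&<\tau && (y\in Y),\label{s1}\\
\tau+\ent(a_j\mid C_j)&<\ent(y_jy'_j;\,y_jy''_j) && (j\in[p]),\label{s2}\\
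\tau+\ent(w_l)&<\ent(y_1D_l) && (l\in[q]),\label{s3}\\
\tau+\ent(u_{i-1})&<\ent(u_i) && (i\in[3p-1]),\label{s4}\\
\tau+\ent(u_{3p-1})&<\ent(YW).\label{s5}
\end{align}

For the first claim, let $(\ent,\tau)$ be a solution.  By subadditivity,
\eqref{s1} and \eqref{s2},
\[
\ent(y_jy'_jy''_j)
=\ent(y_jy'_j)+\ent(y_jy''_j)-\ent(y_jy'_j;\,y_jy''_j)
<3\tau-\ent(a_j\mid C_j).
\]
Likewise, \eqref{s1} and \eqref{s3} give $\ent(w_l)<\ent(D_l)$.  The sum
of the $3p$ inequalities \eqref{s4} and \eqref{s5} gives
$3p\tau<\ent(YW)$, as $\ent(u_0)\ge0$.  Altogether,
\[
3p\tau<\ent(YW)\le\sum_j\ent(y_jy'_jy''_j)+\sum_l\ent(w_l)
<3p\tau-\Phi(\ent),
\]
so $\Phi(\ent)<0$.

For the second claim, take $N$ independent copies of the given linear
distribution, so that $\Phi\le-N$.  Then append the same two fresh
random bits to every variable of $V_0$.  This changes $\Phi$ by an
amount that does not depend on $N$.  For large $N$ we obtain a linear
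distribution on $V_0$ with
\[
\Phi(\ent)\le-8p-2q\qquad\text{and}\qquad \ent(D_l)\ge2\quad(l\in[q]).
\]
Put $\tau=3+\max_j\ent(a_j\mid C_j)$.  We extend the distribution by
letting the new variables be strings of fresh independent random bits.
No bits are shared except as stated.
\begin{itemize}
\item
Each variable in $Y$ has $\tau-1$ bits, and $y'_j$ and $y''_j$ have
$\ent(a_j\mid C_j)+2$ of their bits in common.
\item
The variable $w_l$ has $\ent(D_l)-2$ bits.
\item
The variable $u_i$ has $i(\tau+1)$ bits.
\end{itemize}
The extended distribution is linear.  In each of
\eqref{s1}--\eqref{s4}, the right-hand side exceeds the left-hand side
by exactly one.  The left-hand side of \eqref{s5} is $3p\tau+3p-1$, and
its right-hand side is
\begin{align*}
\ent(YW)&=3p(\tau-1)-\sum_j\bigl(\ent(a_j\mid C_j)+2\bigr)
 +\sum_l\bigl(\ent(D_l)-2\bigr)\\
&=3p\tau-\Phi(\ent)-5p-2q\ \ge\ 3p\tau+3p.\qedhere
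\end{align*}
\end{proof}

\subsection{From threshold systems to sets of triples}

Let $\Sigma$ be a threshold system over $V$, and let
$U=V\cup\{z_1,z_2\}$ with two new variables $z_1$ and $z_2$.

\begin{definition}
A \emph{probe} is a tuple $P=(a,z,K_1,K_2,K_3)$, where $a,z\in U$ and
the $K_e$ are nonempty subsets of $U$.  For a relation $r$ over $U$, the
set $P(r)$ consists of all triples
\[
\bigl(t_0(a),\,t_1(z),\,t_3(z)\bigr)
\]
such that $t_0,t_1,t_2,t_3\in r$ and $t_{e-1}[K_e]=t_e[K_e]$ for
$e=1,2,3$.
\end{definition}

To each constraint of $\Sigma$ we assign a probe:
\[
\begin{array}{l@{\qquad}l}
\text{constraint}&\text{probe}\\ \hline
\ent(a)<\tau & (a,\ z_1,\ \{z_1\},\ \{z_2\},\ \{z_2\})\\
\tau+\ent(a\mid C)<\ent(F;G) & (a,\ z_2,\ Cz_1,\ Fz_1,\ Gz_1)
\end{array}
\]
Let $P_1,\dots,P_m$ be these probes.  We will compare their sizes with
the number of pairs in $\pi_{z_1z_2}(r)$.  A cap counts $z_1$ twice, so
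its probe is small only if $z_2$ carries sufficiently more information
than $z_1$.  A link counts $z_2$ twice, so its probe is small only if
that excess is not too large.  The excess plays the role of $\tau$.

\begin{lemma}\label{lem:sound}
Let $r$ be a relation over $U$ with $|P_i(r)|<|\pi_{z_1z_2}(r)|$ for all
$i\in[m]$.  Then $\Sigma$ has a solution.
\end{lemma}
\begin{proof}
For each pair in the nonempty set $\pi_{z_1z_2}(r)$ choose one tuple of
$r$ that extends it.  Let $t$ be uniformly distributed on the chosen
tuples.  This makes the elements of $U$ random variables, with
$\Ent(z_1z_2)=\log|\pi_{z_1z_2}(r)|$.  We show that
\[
\ent(S)=\Ent(S\mid z_1),\qquad \tau=\Ent(z_2)-\Ent(z_1)
\]
is a solution.

Let $P=(a,z,K_1,K_2,K_3)$ be one of the probes.  Draw $t_0$ with the
distribution of $t$.  For $e=1,2,3$ in turn, draw $t_e$ with the
distribution of $t$ conditioned on $t[K_e]=t_{e-1}[K_e]$, using fresh
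randomness.  Every $t_e$ then has the distribution of $t$.  Moreover,
$(t_0,\dots,t_{e-1})$ and $(t_e,\dots,t_3)$ are independent given the
common value $t_{e-1}[K_e]=t_e[K_e]$.

The triple $(\xi_0,\xi_1,\xi_3)=(t_0(a),t_1(z),t_3(z))$ always lies in
$P(r)$, so its entropy is less than $\Ent(z_1z_2)$.  Also,
\[
\Ent(\xi_0\mid\xi_1,\xi_3)\ge\Ent(\xi_0\mid t_1,t_2,t_3)=\Ent(a\mid K_1).
\]
The chain rule therefore yields
\begin{equation}\label{eq:probe}
\Ent(z)+\Ent(\xi_3\mid\xi_1)+\Ent(a\mid K_1)<\Ent(z_1z_2).
\end{equation}

Suppose that $P$ comes from a cap.  Then
$\Ent(\xi_3\mid\xi_1)\ge\Ent(\xi_3\mid t_1,t_2)=\Ent(z_1\mid z_2)$, and
\eqref{eq:probe} implies
\[
\Ent(z_1)+\Ent(z_1\mid z_2)+\ent(a)<\Ent(z_2)+\Ent(z_1\mid z_2).
\]
This is $\ent(a)<\tau$.

Suppose that $P$ comes from a link.  Then the four tuples have a common
$z_1$-value $\zeta$.  Given $\zeta$ and $t_2[F]$, the variable $\xi_1$
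is independent of $(t_2,t_3)$.  Given $\zeta$ and $t_2[G]$, the variable
$\xi_3$ is independent of $t_2$.  Two applications of the data
processing inequality give
\[
\Inf(\xi_1;\xi_3\mid\zeta)\le\Inf(t_2[F];\xi_3\mid\zeta)
\le\Inf(t_2[F];t_2[G]\mid\zeta)=\ent(F;G).
\]
Hence
$\Ent(\xi_3\mid\xi_1)\ge\Ent(\xi_3\mid\xi_1,\zeta)
\ge\Ent(z_2\mid z_1)-\ent(F;G)$, and \eqref{eq:probe} implies
\[
\Ent(z_2)+\Ent(z_2\mid z_1)-\ent(F;G)+\ent(a\mid C)
<\Ent(z_1)+\Ent(z_2\mid z_1).
\]
This is $\tau+\ent(a\mid C)<\ent(F;G)$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Sigma$ has a linear solution, then for every $N\ge1$ there is a
nonempty relation $r$ over $U$ with
$|P_i(r)|\le2^{-N}|\pi_{z_1z_2}(r)|$ for all $i\in[m]$.
\end{lemma}
\begin{proof}
In a linear solution both sides of every constraint are integers.
Taking $N$ independent copies and multiplying the threshold by $N$, we
get a linear solution $(\ent,\tau)$ in which every constraint holds with
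a margin of at least $N$.  Let $r_0$ be the support of its distribution,
and let $n=|r_0|$.  For all $b\in r_0$, $i\in[n]$ and $j\in[2^\tau]$,
let $r$ contain the tuple $t$ with
\[
t[V]=b,\qquad t(z_1)=i,\qquad t(z_2)=(b,j).
\]
Then $|\pi_{z_1z_2}(r)|=2^\tau n^2$.

The probe of a cap has at most
$2^{\ent(a)}n^2\le2^{-N}2^\tau n^2$ triples.

A triple of the probe of a link has the shape $(c,(b,j),(b',j'))$.  Here
some tuple of $r_0$ agrees with $b$ on $F$ and with $b'$ on $G$.  We can
choose the restriction of that tuple to $FG$ first, and then $b$ and
$b'$.  So the number of possible pairs $(b,b')$ is at most
\[
2^{\ent(FG)}\cdot n2^{-\ent(F)}\cdot n2^{-\ent(G)}=n^2\,2^{-\ent(F;G)}.
\]
There are $2^{2\tau}$ choices of $(j,j')$.  Finally, $c$ is the
$a$-value of a tuple of $r_0$ that agrees with $b$ on $C$, which leaves
$2^{\ent(a\mid C)}$ choices.  The number of triples is thus at most
\[
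2^{\tau+\ent(a\mid C)-\ent(F;G)}\cdot2^\tau n^2\le2^{-N}2^\tau n^2.
\qedhere
\]
\end{proof}

\subsection{Combining the probes in one query}

The two preceding lemmas would suffice if $Q'$ could be a union of
queries.  To avoid the union, we let $B'$ be a path of atoms that maps
into $B$ in one way for each probe.  The difficulty is to prevent a
matching from starting with one probe and continuing with another.  One
could pass a selector variable along the whole path.  But then, on an
instance in which the selector's value identifies a tuple, the four
tuples of a probe would be forced to coincide.  We therefore let each
probe drop its selector at the three places where it changes tuples, and
we give different probes different places.  At such a place, the absence
of a selector identifies the probe.

\begin{lemma}\label{lem:path}
From probes $P_1,\dots,P_m$ over $U$ one can compute sifo CQs $Q$ and
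$Q'$ of the shape required in Theorem~\ref{thm:undec} such that:
\begin{enumerate}
\item
for every instance $I$ there is a relation $r$ over $U$ with
$|Q(I)|=|\pi_{z_1z_2}(r)|$ and $|Q'(I)|\ge\max_i|P_i(r)|$;
\item
for every relation $r$ over $U$ there is an instance $I$ with
$|Q(I)|\ge|\pi_{z_1z_2}(r)|$ and $|Q'(I)|\le\sum_i|P_i(r)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $P_i=(a^i,z^i,K^i_1,K^i_2,K^i_3)$.  Let $\bar u$ list $U$, and let
$s_1,\dots,s_m$ be new variables, the \emph{selectors}.  For $i\in[m]$
and $0\le n\le3m+1$ we define a tuple $\bar k^i_n$ of $|U|+1$ variables.
The positions $i$, $m+i$ and $2m+i$ are the first, second and third
\emph{cut} of $i$.
\begin{itemize}
\item
If $n$ is the $e$th cut of $i$, then $\bar k^i_n$ lists the nonempty set
$K^i_e$, with repetitions to reach the required length.
\item
Otherwise $\bar k^i_n=(s_i,\bar u)$.
\end{itemize}
A position is a cut of at most one $i$.  Hence, for each $n$,
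\begin{equation}\label{eq:distinct}
\text{the tuples }\bar k^1_n,\dots,\bar k^m_n
\text{ are pairwise different.}
\end{equation}

Put $c^i_0=a^i$, and $c^i_n=z^i$ for $n\ge1$.  Take different relation
names $R_0,\dots,R_{3m}$ of arity $2|U|+3$.  For $0\le n\le3m$ let
\[
A^i_n=R_n(\bar k^i_n,\bar k^i_{n+1},c^i_n),\qquad
A'_n=R_n(\bar v_n,\bar v_{n+1},o_n),
\]
where the $o_n$ and the entries of the $(|U|+1)$-tuples $\bar v_n$ are
pairwise different new variables.  Let $B$ consist of all atoms $A^i_n$,
let $B'$ consist of all atoms $A'_n$, and put
\[
Q=T(f(z_1,z_2))\gets B,\qquad Q'=T(g(o_0,o_m,o_{3m}))\gets B'.
\]
The body $B'$ is self-join-free, and the path $A'_0,\dots,A'_{3m}$ shows
that it is acyclic.  The atom $A^i_0$ has exactly the variables
$U\cup\{s_i\}$, which include those of every $A^i_n$.  So $B$ is acyclic
as well: arrange $A^1_0,\dots,A^m_0$ in a path, and attach each other
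$A^i_n$ to $A^i_0$.

For the first claim, let $r$ consist of the restrictions to $U$ of all
matchings $B\to I$.  Clearly $|Q(I)|=|\pi_{z_1z_2}(r)|$.  Let
$t_0,\dots,t_3\in r$ witness a triple in $P_i(r)$, and extend them to
matchings $\alpha_0,\dots,\alpha_3$ of $B$.  Let $e(n)$ be the number of
cuts of $i$ that are at most $n$.  Map each atom $A'_n$ to the fact
$\alpha_{e(n)}(A^i_n)\in I$.

Only consecutive atoms $A'_{n-1}$ and $A'_n$ share variables, namely
$\bar v_n$, and both give them the same values.  Indeed, if $n$ is not a
cut of $i$, then $e(n-1)=e(n)$.  If $n$ is the $e$th cut, then
$\bar k^i_n$ lists $K^i_e$, on which $\alpha_{e-1}$ and $\alpha_e$
agree.  So we have a matching of $B'$.  Since $e(0)=0$, $e(m)=1$ and
$e(3m)=3$, it sends $(o_0,o_m,o_{3m})$ to the given triple.  Thus every
triple in $P_i(r)$ is an object of $Q'$.

For the second claim, rename the values in $r$ so that different
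variables take disjoint sets of values.  This affects neither
$|\pi_{z_1z_2}(r)|$ nor any $|P_i(r)|$.  Take one new constant for each
selector, and extend every $t\in r$ by mapping each selector to its
constant.  Let $I=\bigcup_{t\in r}t(B)$.  Then
$|Q(I)|\ge|\pi_{z_1z_2}(r)|$, and every constant of $I$ is a value of
exactly one variable of $B$.

Let $\gamma:B'\to I$.  For every $n$ there are $i_n\in[m]$ and
$t^{(n)}\in r$ with $\gamma(A'_n)=t^{(n)}(A^{i_n}_n)$.  For
$n\in[3m]$ it follows that
\[
t^{(n-1)}(\bar k^{i_{n-1}}_n)=\gamma(\bar v_n)=t^{(n)}(\bar k^{i_n}_n).
\]
A constant determines its variable, so
$\bar k^{i_{n-1}}_n=\bar k^{i_n}_n$.  By \eqref{eq:distinct}, all $i_n$
are therefore equal to one index $i$.  The displayed equation now says
that $t^{(n-1)}=t^{(n)}$ if $n$ is not a cut of $i$, and that the two
tuples agree on $K^i_e$ if $n$ is the $e$th cut.  Hence
$t^{(0)},t^{(m)},t^{(2m)},t^{(3m)}$ witness that
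$\gamma(o_0,o_m,o_{3m})\in P_i(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Compute $\Phi$ by Theorem~\ref{thm:iip}, the system $\Sigma$ by
Lemma~\ref{lem:threshold}, its probes $P_1,\dots,P_m$, and the queries
$Q$ and $Q'$ by Lemma~\ref{lem:path}.

Suppose that $|Q(I)|>|Q'(I)|$ for some $I$.  The relation provided by
Lemma~\ref{lem:path}(1) satisfies the hypothesis of
Lemma~\ref{lem:sound}, so $\Sigma$ has a solution.  By
Lemma~\ref{lem:threshold}(1), $\Phi$ is negative on a mixture.  Hence
$\mathcal M$ halts.

Conversely, if $\mathcal M$ halts, then $\Sigma$ has a linear solution
by Lemma~\ref{lem:threshold}(2).  For every $N$,
Lemmas~\ref{lem:complete} and~\ref{lem:path}(2) give an instance $I$
with $Q(I)\ne\emptyset$ and $|Q'(I)|\le m2^{-N}|Q(I)|$.  Choose $N$ with
$2^N>cm$.
\end{proof}

A failure of oid-containment can be found by enumerating instances.
Together with Corollary~\ref{cor:np}, we obtain the classification.

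\begin{theorem}\label{thm:class}
Fix $k,k'\ge0$.  For sifo CQs $Q$ and $Q'$ whose functions have arity at
most $k$ and $k'$, respectively, deciding $Q\sqsubseteq Q'$ is
NP-complete if $k\le1$ or $k'\le2$, and co-r.e.-complete otherwise.
\end{theorem}

\subsection{Further restrictions}

Following \cite{bntv}, let $\#_{\bar a}(Q,I)$ be the number of oids $o$
with $T(\bar a,o)\in Q(I)$.  Logical entailment between sifo CQs refers
to their reading as sentences
$\exists f\,\forall\bar v\,(B\to T(\bar x,f(\bar z)))$, where $\bar v$
lists $\var B$.

\begin{corollary}\label{cor:restr}
For a sifo CQ $Q_1$ with a binary function and a sifo CQ $Q_2$ with a
ternary function, $Q_1\sqsubseteq Q_2$ is undecidable under each one of
the following restrictions.
\begin{enumerate}
\item
The queries have the same body and no distinguished variables.
\item
The queries have the same body, $Q_2$ logically entails $Q_1$, and
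$\#_{\bar a}(Q_1,I)\le\#_{\bar a}(Q_2,I)$ for all $I$ and $\bar a$.
\item
The database schema consists of one binary relation, and there are no
distinguished variables.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $Q$ and $Q'$ be the queries constructed for
Theorem~\ref{thm:undec}, and let $\bar o=(o_0,o_m,o_{3m})$.  In each
case we define $Q_1$ and $Q_2$ such that $Q_1\sqsubseteq Q_2$ if and
only if $Q\sqsubseteq Q'$.  The bodies $B$ and $B'$ have no common
variable, and $A'_n\mapsto A^1_n$ defines a homomorphism $B'\to B$.  So
$B'$ has a matching whenever $B$ has one.

(1) Give both queries the body $B\cup B'$.  If $B$ has a matching, the
results do not change.  Otherwise both new results are empty, as is the
result of $Q$.

(2) Take
\[
Q_1=T(z_1,z_2,f(z_1,z_2))\gets B\cup B',\qquad
Q_2=T(z_1,z_2,g(\bar o))\gets B\cup B'.
\]
The objects are the same as in (1), and every object of $Q_2$ covers
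every object of $Q_1$.  So again only their numbers matter.  If $\bar a$
is an object of $Q$, then $\#_{\bar a}(Q_1,I)=1\le\#_{\bar a}(Q_2,I)$,
and otherwise both counts are zero.  For the entailment, suppose that
the body has a matching $\gamma$ and that $g$ witnesses $Q_2$.  Then the
constant function with value $g(\gamma(\bar o))$ witnesses $Q_1$.

(3) The relations $R_0,\dots,R_{3m}$ have a common arity $\ell$.  Put
$\lambda_n=2\ell+3m+2+n$.  Let $\Gamma_n(x_1,\dots,x_\ell)$ be the
directed graph that consists of
\begin{itemize}
\item
a \emph{ring}, namely a cycle
$c_0\to c_1\to\dots\to c_{\lambda_n-1}\to c_0$ with the chord
$c_0\to c_2$;
\item
the edges $c_{2i}\to x_i$ and $c_{2i+1}\to x_i$ for $i\in[\ell]$.
\end{itemize}
Obtain $Q_1$ and $Q_2$ from $Q$ and $Q'$ by replacing each atom
$R_n(\bar x)$ by $\Gamma_n(\bar x)$, with a fresh ring.  For a directed
graph $J$, let $I_J$ contain $R_n(\bar b)$ whenever $\Gamma_n$ has a
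matching in $J$ that sends $(x_1,\dots,x_\ell)$ to $\bar b$.  Then
$Q_1(J)=Q(I_J)$ and $Q_2(J)=Q'(I_J)$.  It remains to show that every
instance $I$ is of the form $I_J$.

Let $J$ arise from $I$ by the same replacement, applied to facts.
Clearly $I\subseteq I_J$.  Consider a matching of $\Gamma_n$ in $J$.
The ring of $\Gamma_n$ is strongly connected, and the constants of $I$
have no outgoing edges.  So this ring is mapped into the ring of a
single fact $R_{n'}(\bar b)\in I$.  Within a ring, $(c_0,c_1,c_2)$ is
the only triple $(u,v,w)$ with edges $u\to v$, $v\to w$ and $u\to w$.
Hence the cycle of $\Gamma_n$ is mapped to a closed walk of length
$\lambda_n$ that starts with $c_0,c_1,c_2$.  This walk first returns to
$c_0$ after $\lambda_{n'}$ steps.  The rest is a closed walk of length
at most $3m$, which is shorter than every directed cycle of a ring, so
it is empty.  Thus $n=n'$, and each $c_i$ is mapped to $c_i$.  Finally,
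the only common successor of $c_{2i}$ and $c_{2i+1}$ is $b_i$, so $x_i$
is mapped to $b_i$.  This proves $I_J=I$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Oid-equivalence of sifo CQs is NP-complete for all arities.
Theorem~\ref{thm:class} shows that this extends to oid-containment only
for the smallest ones.  We close by relating the theorem to earlier work
and by stating what it leaves open.

\paragraph{Oid-containment and bag containment}
The closest results are those of Chen \cite{chen} and of Konstantinidis,
Li and Mogavero \cite{klm}.  The simulation of Turing machines by
information inequalities is entirely theirs.  Both papers also restrict
the queries.  Chen obtains connected acyclic queries over a fixed
schema.  Konstantinidis et al.\ obtain queries over one binary relation,
using an idea of Jayram, Kolaitis and Vee \cite{jkv};
Corollary~\ref{cor:restr}(3) is a routine encoding in the same spirit.
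They also obtain containing queries whose junction trees have
intersections of size at most two.  In all these constructions the
number of counted variables grows with the input.  What we add is that
this number can be constant, and that two and three are the least
possible values.

Bounding a number of matchings from below by the entropy of a Markov
chain or tree is the method of Kopparty and Rossman \cite{kr}.  Abo
Khamis, Kolaitis, Ngo and Suciu \cite{akns} used it to prove that bag
containment in an acyclic query is equivalent to the validity of a
maximum of forms.  They already represent the alternatives of a maximum
by different homomorphisms of one acyclic query.  Lemma~\ref{lem:path}
follows that idea, with the staggered cuts making it work when no
selector can be counted.  In Section~\ref{sec:small}, the colored copies
and the multiplied variables are adapted from \cite{bntv}.

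\paragraph{Other notions of oid-containment}
Bonifati et al.\ observe that oid-containment can reasonably be defined
in more than one way.  One could require, for example, that $o$ and
$\rho(o)$ occur with exactly the same tuples of constants.  One could
also require only the inequalities between the counts $\#_{\bar a}$.
Without distinguished variables, both variants coincide with
Definition~\ref{def:cont}.  Theorem~\ref{thm:undec} therefore applies to
them as well.  For queries with distinguished variables, our positive
results are proved only for Definition~\ref{def:cont}.  If $\rho$ need
not be injective, one obtains logical entailment of $Q$ by $Q'$.  That
problem is NP-complete for all arities \cite{bntv}, and is closely
related to the simulation of queries studied by Levy and Suciu
\cite{ls}.

\paragraph{Small counterexamples}
Hull and Yoshikawa \cite{hy} decided oid-equivalence for a class of
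programs that includes sifo CQs by testing all instances up to a
computable size.  By Theorem~\ref{thm:undec}, no such bound exists for
oid-containment, already for arities two and three.  The second part of
the theorem shows that tolerating a constant factor in the number of
oids does not restore decidability.

\paragraph{Equally many creation variables}
Theorem~\ref{thm:class} concerns upper bounds on the arities, and in its
hard instances $Q'$ has more distinct creation variables than $Q$.  We
do not know whether oid-containment is decidable when both queries have
exactly $k$ distinct creation variables, for a fixed $k\ge3$.
Theorem~\ref{thm:binary} settles the case $k=2$.

\begin{thebibliography}{99}

\bibitem{akns}
M.~Abo Khamis, P.~G. Kolaitis, H.~Q. Ngo, and D.~Suciu.
Bag query containment and information theory.
\emph{ACM Transactions on Database Systems}, 46(3), 2021.
arXiv:1906.09727.

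\bibitem{ibench}
P.~C. Arocena, B.~Glavic, R.~Ciucanu, and R.~J. Miller.
The iBench integration metadata generator.
\emph{Proceedings of the VLDB Endowment}, 9(3), 2015.

\bibitem{bntv}
A.~Bonifati, W.~Nutt, R.~Torlone, and J.~Van den Bussche.
Mapping-equivalence and oid-equivalence of single-function
object-creating conjunctive queries.
\emph{The VLDB Journal}, 25(3):381--397, 2016.  arXiv:1503.01707.

\bibitem{cm}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{Proceedings of STOC}, 1977.

\bibitem{cv}
S.~Chaudhuri and M.~Y. Vardi.
Optimization of real conjunctive queries.
In \emph{Proceedings of PODS}, 1993.

\bibitem{chen}
R.~Chen.
Undecidability of bag query containment and unconditional linear
information inequalities.
arXiv:2612.24918, 2026.

\bibitem{cohen}
S.~Cohen.
Equivalence of queries that are sensitive to multiplicities.
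\emph{The VLDB Journal}, 18(3), 2009.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.  Wiley, second edition, 2006.

\bibitem{feld}
S.~L. Feld.
Why your friends have more friends than you do.
\emph{American Journal of Sociology}, 96(6), 1991.

\bibitem{ilog}
R.~Hull and M.~Yoshikawa.
ILOG: Declarative creation and manipulation of object identifiers.
In \emph{Proceedings of VLDB}, 1990.

\bibitem{hy}
R.~Hull and M.~Yoshikawa.
On the equivalence of database restructurings involving object
identifiers.
In \emph{Proceedings of PODS}, 1991.

\bibitem{jkv}
T.~S. Jayram, P.~G. Kolaitis, and E.~Vee.
The containment problem for real conjunctive queries with inequalities.
In \emph{Proceedings of PODS}, 2006.

\bibitem{klm}
G.~Konstantinidis, X.~Li, and F.~Mogavero.
Diophantus strikes back: Undecidability of bag containment.
arXiv:2612.33121, 2026.

\bibitem{kr}
S.~Kopparty and B.~Rossman.
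The homomorphism domination exponent.
\emph{European Journal of Combinatorics}, 32(7), 2011.

\bibitem{ls}
A.~Y. Levy and D.~Suciu.
Deciding containment for queries with complex objects.
In \emph{Proceedings of PODS}, 1997.

\end{thebibliography}

\end{document}
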